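# Optimal Pass Complexity for Poisson Likelihood Models and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for large Poisson likelihood models are compared by the number of passes they make through the data. We determine how many passes are needed, among all algorithms with memory $S$, and find that the answer depends on the signs of the features.

For nonnegative features, accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon)/\log S)$ passes once $S$ exceeds a polynomial in $\log(1/\varepsilon)$ and the number $n$ of parameters. The algorithm allows any convex penalty, spends linear time per pass, and has a rate free of condition numbers. For signed features, constant accuracy from a constant-factor warm start takes $\widetilde\Theta(n^{1/3})$ passes.

The lower bounds are unconditional and assume no oracle model. They extend to linear programming, where we show that exact solution with $m$ constraints takes $\Theta(n\log m/\log S)$ passes, so that Clarkson's algorithm is optimal. We also show that the $n^{1/3}$ iteration count for $\ell_\infty$ regression is optimal up to logarithmic factors. The same exponent is a barrier for all interior-point methods built on weighted least squares.

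## 1 Introduction

Suppose that counts $c_i\sim\mathrm{Poisson}(a_i^Tx)$, $i=1,\dots,m$, are observed, with $x\in\mathbf R^n$ unknown. Penalized maximum likelihood is the convex program

$$
F_*=\min_{x:\;a_i^Tx\ge0\ \forall i}\ F(x),\qquad F(x):=s^Tx+h(x)-\sum_{i=1}^mc_i\log(a_i^Tx),\tag{1}
$$

where $s=\sum_ia_i$ and $h$ is a penalty. Two kinds of instances occur, often with $m$ much larger than $n$.

- *Nonnegative features.* In emission tomography and in mutually exciting Hawkes networks, both $a_i$ and $x$ are nonnegative. Typical penalties are the $\ell_1$ norm, total variation and the nuclear norm.
- *Signed features.* In linear Poisson regression with inhibitory effects [2], the data themselves determine which $x$ give nonnegative intensities.

He, Harchaoui, Wang and Song [1] gave a Mirror Prox method for the first kind, with a data-dependent $O(1/t)$ rate. They identified the cost of sweeping through the data as a main obstacle at large scale. We ask how many sweeps (1) requires when the algorithm need not be a gradient method.

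**Related work.** Bregman and multiplicative gradient methods also converge at rate $O(1/t)$ [3, 4], and stochastic dual averaging takes time $\widetilde O(n^2/\varepsilon^2)$ [5]. The linear rates in [2, 6] have instance-dependent constants. Lower bounds for related problems restrict the algorithm to an oracle [7, 8, 9].

For linear programming, Chan and Chen [10] began the study of passes. Assadi, Karpov and Zhang [11] implemented Clarkson's method [12] in $O(nr)$ passes with memory $m^{1/r}\mathrm{poly}(n,\log m)$. They also proved that $\Omega(r)$ passes are needed, already for $n=2$. Interior-point methods reach accuracy $\varepsilon$ in $\widetilde O(\sqrt n\log(1/\varepsilon))$ passes [13, 14]. For constant-factor $\ell_\infty$ regression, $\widetilde O(n^{1/3})$ least-squares solves suffice [16], refining [15]. Iteration lower bounds are known for particular path-following schemes [17, 18]. To our knowledge, no lower bound polynomial in $n$ was known on the number of passes for these problems.

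**Table 1.** Number of passes, in the parameter ranges stated in the theorems.

| Problem | Earlier bounds | This paper |
|---|---|---|
| Poisson, nonnegative features | $O(1/\varepsilon)$, data-dependent [1] | $\Theta(\log(1/\varepsilon)/\log S)$ |
| Poisson, signed features, warm start, constant $\varepsilon$ | | $\widetilde\Theta(n^{1/3})$ |
| $\ell_\infty$ regression, constant factor | $\widetilde O(n^{1/3})$ solves [16] | $\widetilde\Omega(n^{1/3})$ |
| Exact linear programming, $r=\log m/\log S$ | $O(nr)$ and $\Omega(r)$ [11] | $\Omega(nr)$ |

**Main contributions.** For nonnegative features we give a linearly convergent algorithm whose contraction factor is chosen by the user, and we prove that its trade-off between passes and memory is optimal (Section 4). For signed features we prove that polynomially many passes are unavoidable, with the sharp exponent under a warm start (Section 5). We then determine the pass complexity of exact linear programming, and show that the $O(1/t)$ rate of extragradient methods for box-simplex games is optimal among all bounded-memory pass algorithms (Section 6).

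## 2 Penalized Poisson Regression and the Pass Model

**Problem statement.** In (1), the vector $s$ and the closed convex function $h$ are known in advance. We allow arbitrary $s$. The *records* are the pairs $(a_i,c_i)$, with $c_i\ge0$. Put $c=\sum_ic_i$ and $G(x)=s^Tx+h(x)$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a feasible $x$ with $F(x)\le F_*+\varepsilon c$.

**Assumptions.** We use two settings, both with $c>0$.

- In the *nonnegative model*, $a_i\in\mathbf R^n_+\setminus\{0\}$. The domain of $h$ lies in $\mathbf R^n_+$ and contains a strictly positive point, and $G$ has bounded level sets.
- In the *signed model with an $R$-warm start*, $R\ge1$, the $a_i$ span $\mathbf R^n$ and a minimizer $x_*$ exists. We are given $x^0$ such that
$$a_i^Tx^0>0,\quad a_i^Tx_*\le R\,a_i^Tx^0\quad\text{for all }i,\qquad F(x^0)\le F_*+Rc.$$

**Pass model.** The algorithm reads the records repeatedly in a fixed order. It carries a shared memory of size $S$ from one record to the next, and its output is determined by the final contents of that memory. It may use randomness, and must succeed with probability at least $2/3$.

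Our lower bounds also grant it unlimited computation and an unlimited private notebook for each record, accessible while that record is being read. They therefore cover methods that keep a dual variable or a weight for every record, such as the batch algorithm of [1]. Our upper bounds use no notebooks.

As is customary, the upper bounds count stored numbers in exact arithmetic, and the lower bounds count bits.

## 3 Notations and Preliminaries

We write $\|x\|_H^2=x^THx$, and $\mathrm{nnz}(A)$ for the total number of nonzero entries of the $a_i$. The letter $C$ denotes a sufficiently large absolute constant. For $\theta>0$ let

$$
\psi(\theta)=\theta-1-\log\theta\ \ge\ \frac{(\theta-1)^2}{2\max(1,\theta)}.\tag{2}
$$

**Pointer chasing.** Let $\pi_1,\dots,\pi_k$ be permutations of $\{0,\dots,N-1\}$, and set $w_0=0$ and $w_j=\pi_j(w_{j-1})$. A family of instances indexed by these permutations is *split* if its records form two consecutive parts of fixed lengths. The first part depends only on the $\pi_j$ with odd $j$, and the second only on those with even $j$. Data given in advance must not depend on the permutations.

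**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $2\le k\le S$, and let $N\ge C_0k^3S$ be a power of two. An algorithm with $S$ bits of shared memory that determines the parity of $w_k$ on a split family makes at least $k/2$ passes.*

This is the round lower bound of Nisan and Wigderson [19], for permutations in place of arbitrary maps. Appendix A contains a proof.

## 4 Linear Convergence for Nonnegative Features

**The algorithm.** Divide $F$ by $c$, so that $\sum_ic_i=1$, and discard the records with $c_i=0$. We follow the minimizers of

$$F_\mu(x)=F(x)-\mu\sum_{j=1}^n\log x_j .$$

When $\mu$ is divided by $K$, each coordinate of the minimizer changes by a factor $O(nK)$. By nonnegativity, so does each intensity $a_i^Tx$. A sample whose size is polynomial in $nK$ can therefore represent the likelihood over the whole step.

> **Algorithm 1: Subsampled path following**
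>
> **Input:** $K\ge2$ and $\varepsilon$. Set $J=\lceil\log(4n/\varepsilon)/\log K\rceil$ and $\beta=\lceil Cn^5K^3J\rceil$.
>
> Initialize $\mu=1$ and $x=\operatorname{argmin}_y\{G(y)-\sum_j\log y_j\}$. Repeat $J$ times, writing $\mu'=\mu/K$ and $q_i=a_i/(a_i^Tx)$:
>
> 1. *First pass.* Compute $\sum_ic_iq_i$. Starting from $B=0\in\mathbf R^{\beta\times n}$, add each $\sqrt{c_i}\,q_i^T$, with an independent random sign, to an independent uniformly random row of $B$.
> 2. Put $\widehat H=B^TB+\mu'\mathrm{diag}(x_j^{-2})$. Draw $\zeta_1,\zeta_2,\zeta_3$ independently from $\mathcal N(0,\widehat H^{-1})$.
> 3. *Second pass.* Keep each record independently with probability $p_i=\min\{1,\beta c_i\sum_{l}(q_i^T\zeta_l)^2\}$. Set $\tilde c_i=c_i/p_i$ for kept records and $\tilde c_i=0$ for the others. Abort if more than $100n\beta J$ are kept.
> 4. Find, to additive error $\mu'/100$, a minimizer $x^+$ of
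> $$\widetilde F(y)=G(y)-\mu'\sum_j\log y_j-\sum_i\tilde c_i\log(a_i^Ty)+\sum_i(\tilde c_i-c_i)\,q_i^Ty .$$
> 5. Set $x\leftarrow x^+$ and $\mu\leftarrow\mu'$.
>
> **Output:** $x$.

Step 4 is a small Poisson problem with the original penalty, and needs no access to the data. Its gradient correction is the one used in DANE [20]. The sketch is from [21], and the use of sparsified models for iterative refinement is closest to [22].

**Theorem 4.1.** *In the nonnegative model, Algorithm 1 returns an $\varepsilon$-solution with probability at least $0.9$. It makes*
$$2J=2\left\lceil\frac{\log(4n/\varepsilon)}{\log K}\right\rceil$$
*passes, each costing $O(\mathrm{nnz}(A))$ operations. It stores $O(n^7K^3J^2)$ numbers. The remaining work consists of $\mathrm{poly}(n,K,J)$ operations and $J$ Poisson problems with penalty $h$ and $O(n^6K^3J^2)$ records each.*

For $S\ge(2n\log(2/\varepsilon))^C$, the choice $K=S^{1/6}$ gives $O(1+\log(1/\varepsilon)/\log S)$ passes. This cannot be improved.

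**Theorem 4.2.** *Let $S\ge\max\{2,\log(1/\varepsilon)\}$, $\varepsilon\le S^{-C}$ and $n\ge C\log(1/\varepsilon)$. Computing an $\varepsilon$-solution in the nonnegative model with $S$ bits requires $\Omega(\log(1/\varepsilon)/\log S)$ passes. This holds with integer counts and with $h$ the indicator function of $\mathbf R^n_+$.*

**Remark 1.** The rate does not depend on the conditioning of the features, the smallest intensity or the penalty. Statistical applications need an error of about one unit of log-likelihood, that is, $\varepsilon=1/c$. If $n$ and $c$ are at most polynomial in $m$, this takes $O(1/\delta)$ passes with memory $m^\delta\mathrm{poly}(n)$, for any fixed $\delta\in(0,1)$. We have not optimized the polynomial in $n$, which is too large for direct practical use.

## 5 A Polynomial Barrier for Signed Features

With signed features, an algorithm must also discover which constraints $a_i^Tx\ge0$ matter. We arrange them in a chain whose links can only be found one at a time. The idea parallels Nemirovski's lower bound for parallel oracles [7]. Here, however, every link is visible in the input, so it has to be hidden among other records.

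**Encoding pointers by linear forms.** Fix $\delta\in(0,1)$ and $b=\lceil4\delta^{-2}\log N\rceil$. By Hoeffding's inequality and a union bound, there are $v_0,\dots,v_{N-1}\in\{\pm1\}^b$ with $|v_w^Tv_{w'}|\le\delta b$ whenever $w\ne w'$. For $y=(\xi,y_1,\dots,y_k)\in\mathbf R\times(\mathbf R^b)^k$, define

$$U_0(w)=\xi\,\mathbf 1\{w=0\},\qquad U_j(w)=v_w^Ty_j/b\quad(1\le j\le k).$$

Let $\mathcal L$ be the following list of linear forms in $y$:

$$U_{j-1}(w)-U_j(\pi_j(w))\quad(1\le j\le k,\ 0\le w<N),\qquad U_k(w)\quad(w\text{ odd}).$$

Each form depends on at most one permutation, so the list can be ordered to give a split family.

**Lemma 5.1.**

*(i) If $w_k$ is odd, then $\xi\le(k+1)\max_{\ell\in\mathcal L}\ell(y)$ for every $y$.*

*(ii) If $w_k$ is even, then $y^\circ=(1,v_{w_1},\dots,v_{w_k})$ satisfies $|\ell(y^\circ)|\le2\delta$ for all $\ell\in\mathcal L$.*

*Proof.* In case (i), the forms $U_{j-1}(w_{j-1})-U_j(w_j)$ and $U_k(w_k)$ belong to $\mathcal L$ and sum to $\xi$. In case (ii), at $y^\circ$ we have $U_j(w_j)=1$, and $|U_j(w)|\le\delta$ for $w\ne w_j$. Since $\pi_j(w)=w_j$ exactly when $w=w_{j-1}$, each difference is either zero or a difference of two numbers in $[-\delta,\delta]$. Finally, every odd $w$ differs from $w_k$. ∎

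The dimension is logarithmic in $N$. Taking $\delta$ of order $1/k$ therefore fits a chain of length $k$ into $O(k^3\log N)$ variables.

**Theorem 5.1.** *Let $S\ge n\ge C\log S$. In the signed model with a $7$-warm start, computing a $1/4$-solution with $S$ bits requires*
$$\Omega\big((n/\log S)^{1/3}\big)$$
*passes. This holds with $h=0$, $s=\sum_ia_i$, positive integer counts and $m=O(n^{4/3}S)$ records.*

**Theorem 5.2.** *In the signed model with an $R$-warm start, an $\varepsilon$-solution can be computed in*
$$O\Big(n^{1/3}\big(R^2\varepsilon^{-1}\log 2m\big)^{2/3}+\log m\Big)$$
*passes, storing $\mathrm{poly}(n,R,1/\varepsilon,\log m)$ numbers.*

**Remark 2.** For constant $R$ and $\varepsilon$, the two bounds agree up to logarithmic factors. The lower bound persists when the memory is within a factor $\mathrm{poly}(n)$ of the size of the entire data set.

## 6 Applications: Saddle Point Problems and Linear Programs

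### 6.1 Regression and bilinear games

Let $\Phi(y)=\|Ay-z\|_\infty$, where a record is a row of $A$ together with the corresponding entry of $z$.

**Corollary 6.1.** *With $S$ bits of shared memory, the following lower bounds hold.*

*(a) Let $\alpha\ge1$ and $S\ge n\ge C\alpha^2\log S$. Minimizing $\Phi$ over $\mathbf R^n$ within a factor $\alpha$ requires $\Omega\big((n/(\alpha^2\log S))^{1/3}\big)$ passes.*

*(b) Let $S\ge1/\varepsilon\ge C$. For rows of $\ell_1$ norm at most $2$, minimizing $\Phi$ over the unit $\ell_\infty$ ball to additive error $\varepsilon$ requires $\Omega(1/\varepsilon)$ passes, in dimension $O(\varepsilon^{-3}\log S)$.*

*Proof.* Fix $\xi=1$ and take $\Phi=\max_{\ell\in\mathcal L}|\ell|$, a function of $kb$ variables. For (a), choose $\delta=1/(4\alpha(k+1))$ and the largest $k$ with $kb\le n$. For (b), choose $k+1=\lfloor1/(2\varepsilon)\rfloor$ and $\delta=1/(8(k+1))$.

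By Lemma 5.1, a correct output has $\Phi<1/(k+1)$ if and only if $w_k$ is even. One more pass and one more bit suffice to test this inequality. Now apply Lemma 3.1 with $N=\Theta(k^3S)$. ∎

**Remark 3.** Up to logarithmic factors, part (a) matches the iteration count of [16] for constant $\alpha$. Part (b) matches Sherman's extragradient method [23].

**Remark 4.** Consider any iteration that updates numbers attached to the rows, accumulates weighted Gram matrices and vectors, and then computes freely with these aggregates. With $\mathrm{poly}(n)$ bits of precision, it takes $O(1)$ passes and $\mathrm{poly}(n)$ shared memory. By part (a), every interior-point method built from such iterations needs $\Omega((n/\log n)^{1/3})$ of them, whatever its barrier, weights and step rule. The hard programs have $\mathrm{poly}(n)$ constraints and $O(\log n)$-bit entries, and need to be solved only to accuracy $1/\mathrm{poly}(n)$.

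### 6.2 Exact linear programming

With zero counts and $h$ the indicator function of a hyperplane, (1) is a general linear program. When the exact optimum is required, a different encoding fits many pointers into four variables.

**Theorem 6.1.** *Let $n\ge4$ and $n\log_2m\le S\le m^{1/C}$. Finding an optimal solution of a linear program with $n$ variables and $m$ constraints, using $S$ bits, requires*
$$\Omega\!\left(n\,\frac{\log m}{\log S}\right)$$
*passes. The hard programs have constraint coefficients of $O(\log m)$ bits and objective coefficients of $O(n\log m)$ bits.*

**Remark 5.** For $S\ge(n\log m)^C$, the algorithm of [11] makes $O(n\log m/\log S)$ passes. The pass complexity is thus determined up to a constant factor, simultaneously in $n$, $m$ and $S$.

## 7 Conclusion

When the parameter domain guarantees nonnegative intensities, as in the nonnegative model, a logarithmic number of passes suffices for every convex penalty. When the data determine feasibility, polynomially many passes are necessary, and this obstruction also gives sharp bounds for $\ell_\infty$ regression and exact linear programming.

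Two questions remain open. Without a warm start, the complexity of linear programming at inverse-polynomial accuracy lies between $\widetilde\Omega(n^{1/3})$ and $\widetilde O(n^{1/2})$ passes. Our lower bounds also assume a fixed order of the records, and do not cover reshuffling between passes.

---

# Supplementary Material

**Outline.** Appendix A proves the pointer-chasing lemma. Appendices B and C treat nonnegative features, Appendices D and E signed features, and Appendix F linear programming.

## A Pointer Chasing: Proof of Lemma 3.1

Draw the permutations independently and uniformly, and fix the algorithm's random bits so as to maximize its success probability. Alice simulates the first part of the data and Bob the second, each keeping the notebooks of their own records. A pass costs two messages of $S$ bits.

Suppose there are fewer than $k/2$ passes. After padding, we have a protocol with $k-1$ messages that determine the output. Message $t$ is sent by the owner of $\pi_t$.

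Let $Z_t$ consist of the first $t$ messages and $w_1,\dots,w_t$. Given $Z_{t-1}$, the new information in $Z_t$ is a function of the sender's input. By induction, the two inputs are independent given $Z_t$, and step $t$ does not change the conditional law of the receiver's input.

For $0\le t<k$, let $\Delta_t(w)$ be the total variation distance between the uniform law and the law of $\pi_{t+1}(w)$ given $Z_t$. Put $e_t=\mathbf E\,\Delta_t(w_t)$, so that $e_0=0$. For $t\ge1$, the function $\Delta_t$ is determined by $Z_{t-1}$. Given $Z_{t-1}$, the law of $w_t$ is within $\Delta_{t-1}(w_{t-1})$ of uniform. Hence

$$e_t\le e_{t-1}+\frac1N\,\mathbf E\sum_w\Delta_t(w).\tag{3}$$

For each value $z$ of $Z_{t-1}$, choose a set $B_w(z)$ on which the conditional law of $\pi_{t+1}(w)$ exceeds the uniform law by $\Delta_t(w)$. Define

$$X_z=\sum_w\Big(\mathbf 1\{\pi_{t+1}(w)\in B_w(z)\}-|B_w(z)|/N\Big).$$

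Then $\mathbf E\sum_w\Delta_t(w)=\mathbf EX_{Z_{t-1}}\le\mathbf E\max_zX_z$.

For fixed $z$, the variable $X_z$ has mean zero, and a transposition changes it by at most $2$. Exposing the values of $\pi_{t+1}$ one at a time gives a martingale with increments bounded by $2$. Thus $\mathbf Ee^{\lambda X_z}\le e^{2\lambda^2N}$. There are at most $(2^SN)^k$ values of $z$, so

$$\mathbf E\max_zX_z\le\sqrt{8Nk(S+\log N)}.$$

By (3), $e_{k-1}\le k\sqrt{8k(S+\log N)/N}$, which is less than $1/6$ for large $C_0$. The output is determined by $Z_{k-1}$, so it gives the parity of $w_k$ with probability at most $1/2+e_{k-1}<2/3$. ∎

## B Subsampled Path Following: Proof of Theorem 4.1

Since $G$ is closed and convex with bounded level sets, it grows at least linearly. Hence $F_\mu$ has a unique minimizer $x_\mu>0$. Its optimality condition gives $(\mu/x_{\mu,j})_j\in\partial F(x_\mu)$ and

$$
F_\mu(y)-F_\mu(x_\mu)\ge\sum_ic_i\,\psi\!\left(\frac{a_i^Ty}{a_i^Tx_\mu}\right)+\mu\sum_j\psi\!\left(\frac{y_j}{x_{\mu,j}}\right).\tag{4}
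$$

We show that the algorithm maintains

$$F_\mu(x)\le F_\mu(x_\mu)+\mu.\tag{5}$$

By (4), this invariant implies

$$1/7\le x_j/x_{\mu,j}\le7/2\qquad\text{for all }j.\tag{6}$$

**Initialization.** Let $x$ be the starting point. For $y>0$ put $\theta=\max_jy_j/x_j$. Optimality of $x$ for $G-\sum_j\log y_j$ and nonnegativity of the $a_i$ give

$$F_1(x)-F_1(y)\le\log\theta-\sum_j\psi(y_j/x_j)\le\log\theta-\psi(\theta)\le2\log2-1.$$

So (5) holds for $\mu=1$.

**Length of one step.** Assume (5). Write $u=x_{\mu'}$ and $\varrho=7nK$. Monotonicity of $\partial F$ at the points $x_\mu$ and $u$ yields

$$\mu\sum_j\frac{u_j}{x_{\mu,j}}+\mu'\sum_j\frac{x_{\mu,j}}{u_j}\le n(\mu+\mu').$$

Together with (6), this shows that every $x_j/u_j$ lies in $[1/(14n),\varrho]$. By nonnegativity, so does every $\theta_i:=a_i^Tx/a_i^Tu$. Also,

$$F_{\mu'}(x)-F_{\mu'}(u)=F_\mu(x)-F_\mu(u)+(\mu-\mu')\sum_j\log\frac{x_j}{u_j}\le\mu(1+n\log\varrho)\le\mu n\varrho .$$

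From (2) and (4) we obtain

$$\sum_ic_i(1-\theta_i)^2\le2n\varrho^2K\mu'.\tag{7}$$

**Variance of the sample.** Define

$$H_x=\sum_ic_iq_iq_i^T+\mu'\mathrm{diag}(x_j^{-2}),\qquad\tau_i=c_iq_i^TH_x^{-1}q_i,$$

so that $\sum_i\tau_i\le n$. Put $r_i=\sqrt{c_i}H_x^{-1/2}q_i$. Expanding the square and averaging over the random signs and rows,

$$\mathbf E\big\|H_x^{-1/2}(\widehat H-H_x)H_x^{-1/2}\big\|_F^2=\frac1\beta\sum_{i\ne i'}\big(\|r_i\|^2\|r_{i'}\|^2+(r_i^Tr_{i'})^2\big)\le\frac{2n^2}\beta .$$

Thus $H_x/2\preceq\widehat H\preceq2H_x$ except with probability $8n^2/\beta$. Condition on such a matrix $\widehat H$.

The variable $c_i\sum_l(q_i^T\zeta_l)^2$ is a $\chi^2_3$ variable multiplied by a number in $[\tau_i/2,2\tau_i]$. The expected sample size is therefore at most $6n\beta$, and the round aborts with probability at most $0.06/J$. Since $\mathbf E[1/\chi_3^2]=1$, we also have $\mathbf E[1/p_i-1]\le2/(\beta\tau_i)$.

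Given the $\zeta_l$, the variables $\tilde c_i-c_i$ are independent and centered. So for any fixed elements $z_i$ of a Euclidean space,

$$\mathbf E\Big\|\sum_i(\tilde c_i-c_i)z_i\Big\|^2\le\frac2\beta\sum_i\frac{c_i^2\|z_i\|^2}{\tau_i}.\tag{8}$$

**Accuracy at the target.** Let $f=F_{\mu'}-G$ and $\tilde f=\widetilde F-G$ denote the smooth parts, defined on the positive orthant. Let $H$ and $\widetilde H$ be their Hessians at $u$, and put $e=\nabla\tilde f(u)-\nabla f(u)$. Then

$$e=\sum_i(\tilde c_i-c_i)(1-\theta_i)q_i,\qquad\widetilde H-H=\sum_i(\tilde c_i-c_i)\theta_i^2q_iq_i^T,\qquad H\succeq\frac{H_x}{(14n)^2}.$$

The point $u$ does not depend on the sample. By (7) and (8),

$$\mathbf E\|e\|_{H^{-1}}^2\le\frac{2(14n)^2}\beta\sum_ic_i(1-\theta_i)^2=O\!\left(\frac{n^5K^3}{\beta}\right)\mu'.$$

The numbers $\tau_i'=c_i\theta_i^2q_i^TH^{-1}q_i$ have sum at most $n$ and satisfy $\tau_i'\le(14n\varrho)^2\tau_i$. Applying (8) in the Frobenius norm gives

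$$\mathbf E\big\|H^{-1/2}(\widetilde H-H)H^{-1/2}\big\|_F^2\le\frac2\beta\sum_i\frac{\tau_i'^2}{\tau_i}=O\!\left(\frac{n^5K^2}\beta\right).$$

By Markov's inequality and the choice of $\beta$, with total probability at least $1-0.1/J$ the round does not abort and

$$\|e\|_{H^{-1}}\le\sqrt{\mu'}/36,\qquad\widetilde H\succeq H/2.\tag{9}$$

**The next iterate.** Assume (9), and let $\mathcal B=\{y:\|y-u\|_H\le\sqrt{\mu'}/2\}$. On $\mathcal B$, all ratios $y_j/u_j$ and $a_i^Ty/a_i^Tu$ lie in $[1/2,3/2]$. Hence $\nabla^2f\preceq4H$ and $\nabla^2\tilde f\succeq2H/9$ there. Because $-\nabla f(u)\in\partial G(u)$,

$$\widetilde F(y)-\widetilde F(u)\ge e^T(y-u)+\tfrac19\|y-u\|_H^2\qquad(y\in\mathcal B).$$

On the boundary of $\mathcal B$ the right side is at least $\mu'/72$. By convexity, $\widetilde F$ attains its minimum in $\mathcal B$, and $x^+\in\mathcal B$. Using convexity of $\tilde f$ and the upper bound on $\nabla^2f$,

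$$
\begin{aligned}
F_{\mu'}(x^+)-F_{\mu'}(u)&\le\widetilde F(x^+)-\widetilde F(u)-e^T(x^+-u)+2\|x^+-u\|_H^2\\
&\le\left(\tfrac1{100}+\tfrac1{72}+\tfrac12\right)\mu'<\mu'.
\end{aligned}
$$

This restores (5).

**Termination.** All $J$ rounds succeed with probability at least $0.9$. The subgradient $(\mu/x_{\mu,j})_j$ shows that $F(x_\mu)\le F_*+n\mu$. By (5) and (6), the output satisfies

$$F(x)\le F(x_\mu)+\mu+n\mu\log(7/2)\le F_*+4nK^{-J}\le F_*+\varepsilon.$$

A pass performs a constant number of sparse inner products and additions per record. The bounds on memory and on the size of the subproblems follow from the cap in Step 3. ∎

## C Lower Bound for Nonnegative Features: Proof of Theorem 4.2

Let $N$ be the least power of two with $N\ge C_0S^4$, increasing $C_0$ if necessary. Set

$$b=\log_2N,\qquad k=\left\lfloor\frac{\log(1/\varepsilon)}{3\log N}\right\rfloor,\qquad\kappa_j=(16N^2b)^{k-j}.$$

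Then $2\le k\le S$. Write $w[l]$ for the $l$-th bit of $w$.

**The instance.** Layer $j\in\{1,\dots,k\}$ has variables $x_{j,l,\sigma}$ for $1\le l\le b$ and $\sigma\in\{0,1\}$. Each has coefficient $\kappa_j$ in $s$. This uses $2kb=O(\log(1/\varepsilon))$ variables. Any remaining variable has coefficient $1$ in $s$ and appears in no record.

Every record of layer $j$ has count $\kappa_j$. Layer 1 has $b$ records, with intensities $x_{1,l,w_1[l]}$. Layer $j\ge2$ has one record for each pair $(w,l)$, with intensity

$$x_{j,l,\pi_j(w)[l]}+4N\sum_{l'=1}^bx_{j-1,\,l',\,1-w[l']}.\tag{10}$$

Layer $j$ depends only on $\pi_j$, so listing the odd layers first gives a split family. The total count satisfies $c\le kNb\,\kappa_1\le N^{3k}/100$. An $\varepsilon$-solution therefore has $F(x)-F_*\le1/100$.

Call $x_{j,l,\sigma}$ *right* if $\sigma=w_j[l]$, and *wrong* otherwise. Call a record *true* if it lies in layer 1 or has $w=w_{j-1}$.

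**The minimizer.** At a minimizer $x_*$ we have $\nabla F(x_*)\ge0$ and $\nabla F(x_*)^Tx_*=0$. Each record contains, with coefficient $1$, a variable whose coefficient in $s$ equals the record's count. Nonnegativity of that partial derivative gives

$$a_i^Tx_*\ge1\qquad\text{for every record.}\tag{11}$$

We show by induction on $j$ that, at $x_*$, the right variables of layer $j$ are at least $1$, while the wrong variables vanish and have partial derivative at least $\kappa_j/2$.

For a true record, the sum in (10) is absent if $j=1$ and vanishes by induction otherwise. So (11) gives the claim about right variables. For any other record of layer $j$, the sum contains a right variable of layer $j-1$, and the intensity is at least $4N$.

A wrong variable of layer $j$ appears in at most $N$ records of layer $j$, none of them true. It also appears in at most $Nb$ records of layer $j+1$, with coefficient $4N$. Setting $\kappa_{k+1}=0$ and using (11), its partial derivative is at least

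$$\kappa_j-N\cdot\frac{\kappa_j}{4N}-4N^2b\,\kappa_{j+1}\ge\frac{\kappa_j}2 .$$

It therefore vanishes, which completes the induction.

**Decoding.** For every $x$ with finite objective,

$$F(x)-F_*=\nabla F(x_*)^Tx+\sum_ic_i\,\psi\!\left(\frac{a_i^Tx}{a_i^Tx_*}\right),$$

and all terms are nonnegative. If the gap is at most $1/100$, the wrong variables of layer $j$ sum to at most $1/(50\kappa_j)$. Since $\psi(0.8)>1/100$, every true record of layer $k$ has intensity at least $0.8$.

By (10), the right variables of layer $k$ are at least $0.8-4N/(50\kappa_{k-1})>1/2$. The wrong ones are at most $1/50$. Thus $x$ determines $w_k$, and Lemma 3.1 gives at least $k/2=\Omega(\log(1/\varepsilon)/\log S)$ passes. ∎

## D Lower Bound for Signed Features: Proof of Theorem 5.1

Use the forms of Section 5 with $\delta=1/(12(k+1))$, and let $N$ be the least power of two with $N\ge C_0k^3S$. For $k\le S$ we have $\log N=O(\log S)$. We can therefore choose $k=\Theta((n/\log S)^{1/3})$, $k\ge2$, with $kb+2\le n$.

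Pad $y$ to dimension $n-1$, and pad $y^\circ$ with zeros. Enlarge $\mathcal L$ by including each coordinate of $y$ divided by $6(k+1)$. Lemma 5.1 remains valid, because the new forms have absolute value at most $2\delta$ at $y^\circ$. Let $M$ be the length of the enlarged list. Then $M=O(kN+n)=O(n^{4/3}S)$, and we may assume $M>100$.

**The instance.** The variable is $x=(t,y)\in\mathbf R^n$. For each $\ell\in\mathcal L$, include two records of count $1$, with intensities $t+\ell(y)$ and $t-\ell(y)$. Include one further record of count $2M$, with intensity

$$\rho=t+\xi/(k+1).$$

The features span $\mathbf R^n$ and $c=4M$. The vector $s=\sum_ia_i$ satisfies $s^Tx=2Mt+\rho$, so it does not depend on the permutations. The objective is

$$F(x)=2Mt+\rho-\sum_{\ell\in\mathcal L}\log\big(t^2-\ell(y)^2\big)-2M\log\rho .$$

If $F(x)$ is finite and $\rho\le\lambda t$, then

$$F(x)\ge2Mt-4M\log t-2M\log\lambda\ge4M-4M\log2-2M\log\lambda.\tag{12}$$

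**Decoding.** If $w_k$ is odd and $F(x)$ is finite, then $\ell(y)<t$ for all $\ell$. Lemma 5.1(i) gives $\rho<2t$.

If $w_k$ is even, take $t=2$ and $y=6(k+1)y^\circ$. Then $\rho=8$ and all $|\ell(y)|\le1$, so

$$F_*\le4M-6M\log2+8-M\log3.$$

A $1/4$-solution has $F(x)\le F_*+M<4M-6M\log2$, since $M(\log3-1)>8$. By (12) with $\lambda=2$, it satisfies $\rho>2t$. The sign of $\rho-2t$ thus determines the parity of $w_k$, and Lemma 3.1 gives at least $k/2$ passes.

**The warm start.** Take $x^0=(2,0)$, where all intensities equal $2$. The coordinate forms imply $\|y\|_\infty<6(k+1)t$ wherever $F$ is finite. Hence all intensities are less than $7t$, and a minimizer exists.

Optimality along the ray through $x_*$ gives $s^Tx_*=c$, as observed in [1]. So $t_*<2$ and $a_i^Tx_*\le7a_i^Tx^0$. Finally, (12) with $\lambda=7$ gives

$$F(x^0)-F_*\le2+2M\log7\le c.$$

Thus $x^0$ is a $7$-warm start that does not depend on the permutations. ∎

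## E Matching Algorithm for Signed Features: Proof of Theorem 5.2

The algorithm combines Clarkson's reweighting [12] with the energy argument behind width reduction [15]. Normalize $c=1$ and put $q_i=a_i/(a_i^Tx^0)$. After adding a constant, $F(x)=G(x)-\sum_ic_i\log(q_i^Tx)$.

We use three published results.

- *John weights* [24]. In $O(\log 2m)$ leverage-score iterations one obtains $\omega_i\ge0$ with $\sum_i\omega_i\le2n$ such that $Q=\sum_i\omega_iq_iq_i^T$ satisfies $q_i^TQ^{-1}q_i\le1$ for all $i$. An iteration multiplies each weight by $q_i^TQ_t^{-1}q_i$, where $Q_t$ is the current weighted Gram matrix, and the output is a scaled average of the iterates. Each iteration is one pass, since the weights can be recomputed from the stored matrices.
- *Nets* [25]. Draw $\mathrm{poly}(n,T,\log(1/p))$ independent samples from a distribution on halfspaces in $\mathbf R^n$. With probability at least $1-p$, every point that lies in all the sampled halfspaces violates a set of halfspaces of mass at most $1/T$.
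- *Symmetrization and contraction* [26]. Let $\varphi$ be $L$-Lipschitz, and let $q$ be a random vector with $\|q\|_{Q^{-1}}\le1$. The expected supremum, over $\|x\|_Q\le D$, of the error in estimating $\mathbf E\varphi(q^Tx)$ by the mean of $\nu$ samples is at most $4LD/\sqrt\nu$.

All samples below can be drawn by reservoir sampling. We choose their sizes so that the total failure probability is below $1/3$.

**The objective.** Compute $Q$. Then $|q_i^Tx|\le\|x\|_Q$ for all $i$ and $x$. Since $0\le q_i^Tx_*\le R$, we also have $\|x_*\|_Q\le D:=R\sqrt{2n}$.

Let $\gamma=\varepsilon/(8R)$. Let $\varphi$ equal $-\log$ on $[\gamma,\infty)$, continued by its tangent line below $\gamma$. The function

$$F^\gamma(x)=G(x)+\sum_ic_i\varphi(q_i^Tx)$$

is convex and satisfies $F^\gamma\le F$. It equals $F$ wherever all $q_i^Tx\ge\gamma$. In one pass, sample $\mathrm{poly}(n,R,1/\varepsilon)$ records with probabilities $c_i$. This gives a stored closed convex function $\widehat F$ within $\varepsilon/8$ of $F^\gamma$ on the ball $\|x\|_Q\le D$.

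**The iteration.** Put $T=\lceil(3D\log_2(6m)/\gamma)^{2/3}\rceil$. Take a grid of spacing $\varepsilon/8$ in $[F(x^0)-R,F(x^0)+\varepsilon]$, and run the following procedure in parallel for each level $\lambda$ in the grid.

Start from $P_1=\{x:\|x\|_Q\le D,\ \widehat F(x)\le\lambda\}$. Let $x_t$ be the point of $P_t$ with least $Q$-norm. For $t=1,\dots,T$:

1. Give the constraint $q_i^Tx\ge0$ weight $2^{v_i}$, where $v_i$ is the number of points among $x_1,\dots,x_t$ that violate it.
2. In one pass, draw a net for these weights and find an index minimizing $q_i^Tx_t$.
3. Obtain $P_{t+1}$ by adding all these constraints to $P_t$.

Discard the level if one of its sets is empty. Some grid level lies in $[F_*+\varepsilon/8,F_*+\varepsilon/4]$. Its sets always contain $x_*$, so it survives. We use the lowest surviving level, for which $\lambda\le F_*+\varepsilon/4$.

**Violations are rare.** The total weight is at most $2m$ at the first step. By the net property, it grows by a factor of at most $1+1/T$ at each later step. It stays below $6m$, so each constraint is violated by at most $\log_2(6m)$ of the iterates.

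**Violations are small.** The sets $P_t$ are convex and nested, so

$$\|x_{t+1}-x_t\|_Q^2\le\|x_{t+1}\|_Q^2-\|x_t\|_Q^2.$$

These terms sum to at most $D^2$. The set $I$ of indices $t\le T$ with $\|x_{t+1}-x_t\|_Q\le D\sqrt{2/T}$ therefore has at least $T/2$ elements. Since $x_{t+1}$ satisfies the constraint that is most violated at $x_t$, we have $q_i^Tx_t\ge-D\sqrt{2/T}$ for all $i$ and all $t\in I$.

**The output.** Let $\bar x$ be the average of the $x_t$ with $t\in I$. The two bounds give

$$q_i^T\bar x\ge-\frac{2\log_2(6m)}T\,D\sqrt{2/T}\ge-\gamma\qquad\text{for all }i.$$

Since $\bar x\in P_1$, we also have $F^\gamma(\bar x)\le F_*+3\varepsilon/8$. Return $x=(1-2\gamma)\bar x+2\gamma x^0$. All $q_i^Tx$ are at least $\gamma$, and hence

$$F(x)=F^\gamma(x)\le F_*+\tfrac38\varepsilon+2\gamma R<F_*+\varepsilon .$$

The number of passes is $T+O(\log 2m)$, and the stored data have size $\mathrm{poly}(n,R,1/\varepsilon,\log m)$. ∎

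## F Exact Linear Programming: Proof of Theorem 6.1

Let $q=\lfloor n/4\rfloor$, and let $N$ be the least power of two with $N\ge C_0S^4$. Let $r$ be the largest integer with $(3N^{r+1}+2)q\le m$. The hypotheses give $r\ge2$, $r=\Omega(\log m/\log S)$ and $k:=qr\le S$. Put

$$B=N^{r+1},\qquad K_l=(2N)^{r-l}\quad(0\le l\le r).$$

The program has $q$ stages. Stage $g$ has a variable $t_g\in[0,B]$, whose base-$N$ digits at the optimum will be $w_{(g-1)r},\dots,w_{gr}$. A single stage plays the role of the two-dimensional instance in [11]. The additional step is to couple the stages so that their costs in passes add.

**One stage.** Fix $g$ and write $\pi^l=\pi_{(g-1)r+l}$ for $1\le l\le r$. For an integer $t\in[0,B)$, let $z_0,\dots,z_r$ be its digits, most significant first. Let $P_l(t)=\lfloor t/N^{r-l}\rfloor$, so that $P_l=NP_{l-1}+z_l$. Define

$$\sigma_l(t)=K_l\big(NP_{l-1}(t)-\pi^l(z_{l-1})\big)\quad(1\le l\le r),\qquad\sigma_{r+1}(t)=t+\tfrac12 .$$

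Each $\sigma_l$ is nondecreasing in $t$. Indeed, for $l\le r$ it depends only on $P_{l-1}(t)$, and any two values of $\pi^l$ differ by less than $N$. Since $K_{l-1}=2NK_l$, for $l\le r$ we have

$$\sigma_l=K_{l-1}P_{l-1}-K_lP_l+K_l\big(z_l-\pi^l(z_{l-1})\big).$$

Summing, for any $w\in\{0,\dots,N-1\}$,

$$\sum_{l=1}^{r+1}\sigma_l(t)-K_0w=\frac12+K_0(z_0-w)+\sum_{l=1}^rK_l\big(z_l-\pi^l(z_{l-1})\big).\tag{13}$$

Let $t^*(w)$ be the integer with digits $w,\pi^1(w),\pi^2(\pi^1(w)),\dots$. If $t\ne t^*(w)$, the term of (13) for the first differing digit dominates all later terms, because $(N-1)\sum_{i>l}K_i<K_l$. So (13) is at most $-1/2$ for $t<t^*(w)$ and at least $1/2$ for $t\ge t^*(w)$.

Define two continuous functions $\Phi_g^{\rm odd}$ and $\Phi_g^{\rm even}$ on $[0,B]$, both vanishing at $0$. On $[t,t+1]$, the slope of $\Phi_g^{\rm odd}$ is the sum of the $\sigma_l(t)$, $l\le r$, for which $(g-1)r+l$ is odd. The slope of $\Phi_g^{\rm even}$ is the sum of the remaining $\sigma_l(t)$. Both functions are convex, and each is a maximum of $B$ affine functions. By (13), their sum $\Phi_g$ satisfies

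$$\Phi_g(t)-K_0wt\ \ge\ \Phi_g(t^*(w))-K_0w\,t^*(w)+\tfrac12|t-t^*(w)|\qquad(t\in[0,B]).\tag{14}$$

**Coupling the stages.** Let $D=K_0NB$ and

$$\Gamma(u,t)=\max_{v\in\{0,\dots,B-1\}}\big\{D(2vu-v^2)-K_0(v\bmod N)\,t\big\}.$$

This function is jointly convex, does not depend on the permutations, and is $2DB$-Lipschitz in $u$. Suppose that $u\in[0,B)$ is an integer and $t\in[0,B]$. Choosing $v\ne u$ loses at least $D$ in the first term and gains less than $D$ in the second. Therefore

$$\Gamma(u,t)=Du^2-K_0(u\bmod N)\,t.\tag{15}$$

Set $t_0=0$ and $\eta=1/(8DB)$, and consider

$$\min_{t_1,\dots,t_q\in[0,B]}\ \sum_{g=1}^q\eta^g\big[\Phi_g^{\rm odd}(t_g)+\Phi_g^{\rm even}(t_g)+\Gamma(t_{g-1},t_g)\big].\tag{16}$$

Let $t_0^*=0$, and let $t_g^*$ be the integer with digits $w_{(g-1)r},\dots,w_{gr}$. Put $e_g=|t_g-t_g^*|$. In the $g$-th bracket, replace $t_{g-1}$ by $t_{g-1}^*$ using the Lipschitz bound, and then apply (15) and (14). The bracket exceeds its value at $t^*$ by at least $e_g/2-2DBe_{g-1}$. Since $e_0=0$, the objective exceeds its value at $t^*$ by at least

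$$\sum_{g=1}^q\eta^g\left(\frac{e_g}2-2DBe_{g-1}\right)\ge\frac14\sum_{g=1}^q\eta^ge_g .$$

So $t^*$ is the unique minimizer, and $t_q^*\bmod N=w_k$.

**The linear program.** Introducing three epigraph variables per stage turns (16) into a linear program with $4q\le n$ variables and $(3B+2)q\le m$ constraints. Pad it with unused variables and repeated constraints. The constraint coefficients have $O(\log B)=O(\log m)$ bits, and the objective coefficients have $O(n\log m)$ bits.

The objective does not depend on the permutations. Listing the constraints for the functions $\Phi_g^{\rm odd}$ first gives a split family. Lemma 3.1 now shows that at least

$$\frac k2=\frac{qr}2=\Omega\!\left(n\,\frac{\log m}{\log S}\right)$$

passes are required. ∎
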